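# An Asymptotically Strongest Flow Formulation for Capacitated Location-Routing with Large Classes of Interchangeable Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formulations of the capacitated location-routing problem are usually compared a few at a time. We compare one of them with all small formulations at once. Consider a network with $n$ nodes, integer demands and integer capacities at most $b$, and any linear or semidefinite formulation of size $R$ whose constraints do not depend on the objective. Take an objective with coefficients in $[-1,1]$ that singles out $t$ classes of interchangeable nodes and vanishes on the variables that involve none of them. Suppose that every class has at least $\mathrm{poly}(t,b,\log(nR),1/\varepsilon)$ nodes, and that the network has enough further nodes and spare capacity. We prove that the bound of the formulation then exceeds that of a load-indexed flow program with $O(n^3b^2)$ variables by at most $\varepsilon$, on average over the numbering of the nodes. This determines, up to $\varepsilon$, which inequalities of this form a small formulation can imply. For unit demands, metric distances, no opening costs and sufficiently large networks, it also shows that the best integrality gap of a small formulation is asymptotically the vehicle capacity.

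**Keywords.** Location-routing, flow formulations, extended formulations, semidefinite programming.

## 1 Introduction

An instance of the *Capacitated Location-Routing Problem* (CLRP) has a set $I$ of facilities and a set $J$ of customers. Facility $i$ has an opening cost and a capacity $b_i$, and customer $j$ has a demand $d_j$. Every customer must lie on exactly one route. A route returns to the facility it leaves from and carries at most $Q$ units, and the routes of facility $i$ carry at most $b_i$ units in total. The sum of the opening and travel costs is to be minimized.

Belenguer et al. [2] gave a two-index formulation of the CLRP. Contardo, Cordeau and Gendron [7] added a facility index and commodity flows. They showed that the extra variables imply new multistar inequalities, and they compared four formulations experimentally. All four of their algorithms still separate rounded capacity inequalities, and together they solve fewer instances than the set-partitioning method of Baldacci et al. [1]. This raises the question of how far the addition of variables can go. Which inequalities can a formulation of moderate size imply, and is there a point after which new variables bring nothing?

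For vehicle routing, projection results compare particular formulations with one another [11, 16, 17]. Dollevoet et al. [8] proved that no strongest compact formulation exists unless P = NP. Statements about all formulations rest on the method of Yannakakis [23]. It has given exponential lower bounds for linear formulations of matching [22, 3], and recently for semidefinite ones [19]; see [25] for further exponential bounds. For constraint satisfaction, the Sherali–Adams and sum-of-squares hierarchies are optimal among small linear and semidefinite programs, respectively [6, 15], and Kothari and Lin [14] have obtained exponential semidefinite bounds. For capacitated facility location, Kolliopoulos and Moysoglou [13] proved an exponential bound in the natural variables. We know of no earlier result that identifies, objective by objective, the best bound a small routing formulation can give.

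We obtain such a result for *thick* objectives, which distinguish only large classes of nodes, on *roomy* networks, which have nodes and capacity to spare. Both terms are defined in Section 3. Our contributions are the following.

i. We prove that, in this setting, an explicit flow program is as strong as every small linear or semidefinite formulation, up to an additive $\varepsilon$ and on average over the numbering of the nodes (Theorem 3.2). No symmetry of the competing formulation and no complexity assumption is needed.

ii. We deduce that a small formulation implies a family of thick inequalities only if the flow program implies it up to $\varepsilon$. In particular, it cannot recover any fixed part of the rounding in the vehicle and facility capacity inequalities for large sets.

iii. For unit demands, metric distances, no opening costs and large networks, we show that the three-index formulation of [7] has integrality gap at most $Q$, and that no small formulation is asymptotically better.

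Section 2 defines the formulations and Section 3 compares them. Section 4 draws the consequences for valid inequalities. Section 5 states the three lemmas behind the main theorem, and Section 6 concludes. All proofs are in the Appendix.

## 2 Mathematical Formulations

### 2.1 Solutions and objectives

The *network* consists of $I$, $J$ and the positive integers $d_j$, $b_i$ and $Q$. Put $n=|I|+|J|$ and $b=\max_i b_i$. We assume that a feasible solution exists and, without loss of generality, that $Q\le b$.

A *cluster* is a facility together with a possibly empty list of customer-disjoint routes that respect both capacities. A solution is a partition of $I\cup J$ into clusters. We encode a solution $s$ by the binary vector $w^s=(z,u,x,y)$ of the three-index formulation of [7]:

- $z_i=1$ if facility $i$ has a route;
- $u_{ij}=1$ if $i$ serves $j$;
- $y_{ij}=1$ if $i$ serves $j$ by a single-customer route;
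- $x^i_e=1$ if edge $e$ lies on a route of $i$ with several customers.

The *indices* of a variable are the nodes that appear in its name. A variable has at most three indices, and it is positive only if they all lie in one cluster. An *objective* is a linear function $\langle c,w\rangle$. It may be a cost function or the left-hand side of an inequality.

Two nodes have the same *kind* if they are customers of equal demand or facilities of equal capacity. A *relabelling* is a permutation $\pi$ of the nodes that preserves kinds. It maps solutions to solutions, and it maps an objective $c$ to an objective $c^\pi$.

### 2.2 Linear and semidefinite formulations

We use the standard model [4]. A *formulation* $\mathcal F$ *of size* $R$ consists of:

- the set $\mathcal K$ of positive semidefinite matrices of order $R$ that lie in some affine space;
- a point $Z_s\in\mathcal K$ for every solution $s$;
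- for every objective $c$ under consideration, an affine function that equals $\langle c,w^s\rangle$ at $Z_s$ for all $s$.

The *bound* $\mathcal F(c)$ is the infimum of that function over $\mathcal K$. A linear program in standard form with $R$ nonnegative variables is the diagonal case. The set $\mathcal K$ may depend on the network in any way, but not on the objective.

### 2.3 A load-indexed flow formulation

Indexing arcs by the load of the vehicle is a known device [9, 20]. We also index them by the facility, as in [7], and by the load of the facility.

For each facility $i$, build an acyclic digraph $\mathcal D_i$ with a sink and the following states:

- $(i,\beta)$ for $0\le\beta\le b_i$;
- $(j,\alpha,\beta)$ for $j\in J$, $d_j\le\alpha\le Q$ and $\alpha\le\beta\le b_i$.

Here $\alpha$ is the amount delivered on the current route and $\beta$ is the amount delivered by the facility so far. Whenever both ends exist, the arcs are

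$$(i,\beta)\to(j,d_j,\beta+d_j),\qquad (j,\alpha,\beta)\to(j',\alpha+d_{j'},\beta+d_{j'})\quad(j'\ne j),$$
$$(j,\alpha,\beta)\to(i,\beta),\qquad (i,\beta)\to\text{sink}.$$

Formulation LF sends one unit of flow from $(i,0)$ to the sink in every $\mathcal D_i$. It requires that the flow entering the states of each customer, summed over all the digraphs, be one. Its size is $R_{\rm LF}=O(n^3b^2)$.

The vector $w$ is a linear function of the flow in the digraphs $\mathcal D_i$:

- $z_i$ is the flow from $(i,0)$ to customer states;
- $u_{ij}$ is the flow entering the states of $j$;
- $y_{ij}$ is the flow on the arcs $(j,d_j,\beta)\to(i,\beta)$;
- $x^i_e$ is the flow between the states of the two ends of $e$, minus $2y_{ij}$ when $e=\{i,j\}$.

A path in $\mathcal D_i$ makes at most $b$ customer visits. Decomposing the flow into paths therefore shows that, at every point of LF,

$$w\ge0,\ \text{ and the variables having a given node as an index sum to at most }4b. \tag{1}$$

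## 3 Comparison of the Formulations

### 3.1 Thick objectives and roomy networks

Let $N_1,\dots,N_t$ be disjoint sets of nodes, each consisting of nodes of one kind. We call them *classes* and their members *marked*. Put $\nu=\sum_p|N_p|$. The *type* of a marked node is its class, and the type of an unmarked node is its kind.

An objective is *$M$-thick* with these classes if:

i. every class has at least $M$ nodes;

ii. the coefficient of a variable depends only on its family ($z$, $u$, $x$ or $y$) and on the types of its indices;

iii. the coefficient is zero when no index is marked.

For a cost function, one may think of the classes as groups of identical customers or facilities at common sites. The unmarked nodes then share one more site, whose facilities have no opening cost. For an inequality defined by node sets, the classes are the regions of the Venn diagram of those sets, split by kind.

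The network is *$K$-roomy* if:

i. every facility kind has at least $K$ members, and every customer kind has at least $bK$ members;

ii. any family of at most $K$ disjoint clusters is part of a solution.

With unit demands and a common capacity $b$, this holds as soon as $|J|\ge bK$ and $|I|\ge|J|/b+K$.

### 3.2 The configuration bound

A *configuration* $\tau$ is a cluster described by types only. It consists of a facility type and a list of routes, each a sequence of customer types, that respect the capacities. Its *slots* are the facility and the visits, so it has at most $b+1$ slots.

Let $a_{p\tau}$ be the number of slots of class $p$. Let $c_\tau$ be the value of the objective on a cluster with these types. If the coefficients lie in $[-1,1]$, then $|c_\tau|\le4b$. With $\tau$ ranging over the configurations that have a marked slot, define the Dantzig–Wolfe bound

$$\zeta(c)=\min\Big\{\sum_\tau c_\tau k_\tau:\ \sum_\tau a_{p\tau}k_\tau=|N_p|\ \ (1\le p\le t),\ \ k\ge0\Big\}. \tag{2}$$

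Every class $p$ has a *pure* configuration, whose only marked slot has class $p$. It is either a facility without routes or a single-customer route from an unmarked facility. Hence (2) is feasible, and its feasible region is clearly bounded.

**Proposition 3.1.** *Every thick objective satisfies $\mathrm{LF}(c^\pi)\ge\zeta(c)$ for all relabellings $\pi$.*

### 3.3 The main result

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, let $t$ and $R$ be positive integers, and put*

$$M=\Big\lceil\big(2tb\log_2(nR)/\varepsilon\big)^C\Big\rceil .$$

*Let $c$ be an $M$-thick objective with $t$ classes, $\nu$ marked nodes and coefficients in $[-1,1]$. Suppose that the network is $(\nu+M)$-roomy. Then every formulation $\mathcal F$ of size at most $R$ for the objectives $c^\pi$ satisfies*

$$\mathbb E_\pi\max\{0,\ \mathcal F(c^\pi)-\zeta(c)\}\le\varepsilon, \tag{3}$$

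*where $\pi$ is a uniformly random relabelling. Consequently,*

$$\mathbb E_\pi\max\{0,\ \mathcal F(c^\pi)-\mathrm{LF}(c^\pi)\}\le\varepsilon .$$

If the bound of $\mathcal F$ does not depend on how the nodes are numbered, the conclusion is simply $\mathcal F(c)\le\mathrm{LF}(c)+\varepsilon$.

For fixed $t$, $b$ and $\varepsilon$, classes of polylogarithmic size suffice against every polynomial-size formulation. Classes of size $n^{\Omega(1)}$ suffice against formulations of size $2^{n^{\Omega(1)}}$. In the latter case $t$, $b$ and $1/\varepsilon$ may themselves be small powers of $n$.

**Remark.** Neither thickness nor roominess can be dropped from (3). Take unit demands and $Q\ge2$. There are at most $n^{Q+1}$ rounded capacity inequalities on sets of $Q+1$ customers, and they improve on $\zeta$. So does the single inequality for the set $J$ when $Q$ does not divide $|J|$.

**Remark.** The theorem covers single-depot vehicle routing with an unlimited fleet. Take $b=Q$ and let $I$ consist of sufficiently many unmarked copies of the depot.

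## 4 Valid Inequalities

### 4.1 Inequalities implied by small formulations

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, suppose that a formulation of size $R$ implies $\langle c^\pi,w\rangle\ge\gamma$ for every relabelling $\pi$. Then LF implies $\langle c^\pi,w\rangle\ge\gamma-\varepsilon$ for every $\pi$.*

Thus, for thick inequalities on roomy networks, a question about all small formulations reduces to the linear program (2), which has only $t$ rows.

### 4.2 Vehicle and facility capacity inequalities

We use the notation of [7], with $x_e=\sum_i x^i_e$ and $\overline S=J\setminus S$. For unit demands and a common facility capacity $b$, the following inequalities are valid for all $S\subseteq J$ and $I'\subseteq I$ [2, 7]:

$$\tfrac12x(\delta(S))+y(I:S)\ \ge\ \lceil |S|/Q\rceil, \tag{4}$$
$$\tfrac12x\big((I\setminus I')\cup\overline S:S\big)+y(I\setminus I':S)\ \ge\ \lceil(|S|-b|I'|)/Q\rceil. \tag{5}$$

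**Corollary 4.2.** *Assume unit demands and a common capacity $b$, and let $M$ be as in Theorem 3.2 with $t=2$. Fix the sizes of $S$ and $I'$, with $|S|\ge M$ and $I'=\emptyset$ for (4), and with $|I'|\ge M$ and $|S|\ge b|I'|$ for (5). Suppose that the network is $(|S|+|I'|+M)$-roomy. Then, for every formulation of size $R$, the bound on the left-hand side, averaged over the sets of these sizes, is at most the unrounded right-hand side plus $\varepsilon$.*

For $Q=2$, inequality (4) is the odd-set inequality of matching, for which stronger size bounds are known [22, 3, 19].

### 4.3 The best possible integrality gap

The rounding that is lost can be nearly all of the optimal cost. We show this with a two-site instance of the sort used in [13].

**Corollary 4.3.** *Assume unit demands, a common capacity $b\ge Q$ and no opening costs. Let the distances satisfy the triangle inequality, with distinct nodes allowed to share a site.*

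*(a) The optimal cost is at most $Q$ times the bound of LF. It is also at most $Q$ times the linear relaxation bound of the three-index formulation (VF3) of [7].*

*(b) There is an absolute constant $C'$ with the following property. Let $0<\varepsilon\le1$ and $K=\lceil(2b\log_2(nR)/\varepsilon)^{C'}\rceil$. If $|J|\ge bK$ and $|I|\ge|J|/b+K$, then for every formulation of size $R$ there are distances for which the optimal cost is at least $1$ and the bound is at most $(1+\varepsilon)/Q$.*

By contrast, these instances can be approximated within an absolute constant in polynomial time, as shown by Zhao and Xiao [24].

## 5 Three Lemmas

The proof of Theorem 3.2 follows the general plan of Lee, Raghavendra and Steurer [15]. A small formulation makes a certain function close to a sum of squares of low degree. We then apply a functional that is nonnegative on such squares and that behaves like an optimal solution of (2).

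### 5.1 Factorization

The first lemma combines the factorization theorem [23, 10, 4] with a rescaling as in [5].

**Lemma 5.1.** *Let $\mathcal F_1$ and $\mathcal F_2$ have sizes $R_1$ and $R_2$, and put $R'=R_1+R_2+1$. Consider finitely many pairs $(c^\phi,\gamma_\phi)$, each satisfying $\gamma_\phi\le\mathcal F_1(c^\phi)$ or $\gamma_\phi\le\mathcal F_2(c^\phi)$. Let $\mathcal S$ be a set of solutions such that $\langle c^\phi,w^s\rangle-\gamma_\phi\le\kappa$ for all $\phi$ and all $s\in\mathcal S$. Then there are positive semidefinite matrices $A_\phi$ and $B_s$ of order $R'$ with*

$$\langle c^\phi,w^s\rangle-\gamma_\phi=\operatorname{Tr}(A_\phi B_s),\qquad \operatorname{Tr}A_\phi\le R',\qquad\operatorname{Tr}B_s\le\kappa\qquad(s\in\mathcal S).$$

### 5.2 Planting

Let $\Omega$ be a finite set. An *array* has $q$ rows, each with $L$ entries from $\Omega$. To *plant* $g\in\Omega$ in a row is to write $g$ over a uniformly random entry of that row. Matrix norms are Frobenius norms.

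**Lemma 5.2.** *Let $B$ assign to every array a positive semidefinite matrix of order $R'$ and trace at most $\kappa$. For a set $S$ of rows and $g\in\Omega^S$, let $\bar B_S(g)$ be the mean of $B$ over uniform arrays in which $g_v$ has been planted in row $v$, independently for each $v\in S$. Suppose that $\eta>0$ and*

$$L\ge q\eta^{-2}\big(1+\ln R'+q\ln(|\Omega|+1)\big).$$

*Then there are matrices $\psi_S(g)$, all of one format, such that for every $S$ and $g\in\Omega^S$,*

$$\bar B_S(g)=\Psi^{\mathsf T}\Psi\quad\text{with}\quad\Psi=\sum_{S'\subseteq S}\psi_{S'}(g|_{S'}).$$

*Moreover, $\mathbb E_g\|\psi_S(g)\|^2\le3\kappa\,\eta^{2|S|}$ for uniform $g\in\Omega^S$.*

The use of matrix entropy to obtain square roots of low degree goes back to [15]. Other routes to exponential semidefinite bounds appear in [14, 19, 25]. We give a direct proof of the form needed here.

### 5.3 A functional that imitates a fractional solution

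Put $r=b+1$. Let $V$ be a set of $q$ *vertices*, partitioned into $V_1,\dots,V_t$. Let $\mathcal L$ be a list of at most $2t$ configurations, each with a marked slot.

A *hyperedge* $e$ is a configuration $\tau(e)\in\mathcal L$ together with an assignment of distinct vertices to its marked slots, in which slots of class $p$ receive vertices of $V_p$. A *matching* is a set $G$ of vertex-disjoint hyperedges, and $V(G)$ is the set of vertices that it covers.

For a matching $F$, let $X_F(G)$ be the indicator of $F\subseteq G$. The $X_F$ form a basis of the real functions on matchings. A function has *degree* at most $j$ if it is a combination of the $X_F$ with $|F|\le j$. The degree of a product is at most the sum of the degrees. The indicator that vertex $v$ is uncovered is $U_v=1-\sum_{e\ni v}X_{\{e\}}$.

**Lemma 5.3.** *Let $\ell\ge2$ be an integer, and let $D=r\ell$, $h\ge12D$ and $\omega=2Dh(\ell+1)^2$. Suppose that $|V_p|\ge2rD$ for all $p$. Let $k^0$ and $k^1$ be real solutions of*

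$$\sum_{\tau\in\mathcal L}a_{p\tau}k_\tau=|V_p|\qquad(1\le p\le t) \tag{6}$$

*with $k^0_\tau\ge0$ and $k^1_\tau\ge\omega$ for all $\tau\in\mathcal L$. Then there is a linear functional $\tilde{\mathbb E}$ on the functions of matchings such that:*

*(a) $1\le\tilde{\mathbb E}[1]\le2$, and $\tilde{\mathbb E}[g^2]\ge0$ whenever $g$ has degree at most $\ell$;*

*(b) $\tilde{\mathbb E}[U_vg]=0$ whenever $v\in V$ and $g$ has degree at most $2$;*

*(c) the cost of a matching satisfies*

$$\tilde{\mathbb E}\Big[\sum_{e\in G}c_{\tau(e)}\Big]=\tilde{\mathbb E}[1]\sum_\tau c_\tau k^0_\tau+\frac{64D^2(\ell+1)}{h\omega}\sum_\tau c_\tau(k^1_\tau-k^0_\tau);$$

*(d) $|\tilde{\mathbb E}[g]|\le6(4q)^j\max_{|G|\le j}|g(G)|$ whenever $g$ has degree at most $j\le2\ell$.*

The construction evaluates falling factorials at fractional counts, as Grigoriev [12] does, and uses symmetry in the manner of Potechin [21]. That alone fails when a count in $k^0$ is small and fractional, as happens in Corollary 4.3. We repair it by adding very small masses far from $k^0$. Their contribution to positivity grows quadratically with the distance, while their cost grows only linearly.

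## 6 Concluding Remarks

On thick objectives and roomy networks, adding variables to a location-routing formulation has an end point. Once arcs are indexed by the facility and by the two loads, no further linear or semidefinite variables in moderate number improve the average bound by more than $\varepsilon$. The integer rounding that remains must be obtained by other means, such as the cut separation and branching used in [7].

The result is asymptotic. We have not optimized the constant $C$, and the theorem says nothing about instances of benchmark size. It does not cover constraints chosen after the costs are known, nor optimality cuts that discard feasible solutions. It also leaves open the case of small classes, which includes networks with a few large, individually located facilities.

## A Proofs

### Proof of Proposition 3.1

Decompose the flow in every $\mathcal D_i$ into paths. A path describes the routes of a facility, possibly with repeated customers. Replacing its nodes by their types gives a configuration of the same cost. Let $k_\tau$ be the total weight of the paths that give $\tau$. Every facility sends one unit and every customer receives one unit, so $k$ is feasible in (2). Paths without marked nodes cost nothing. □

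### Proof of Lemma 5.1

In each formulation, restrict all matrices to the range of a point of maximum rank in $\mathcal K$. The formulation is then strictly feasible. By semidefinite duality, if $\mathcal F(c)$ is finite, there is $A\succeq0$ with $\langle c,w^s\rangle-\mathcal F(c)=\operatorname{Tr}(AZ_s)$ for all $s$. Let $B_s$ be block diagonal, with the two matrices $Z_s$ and the scalar $1$ as its blocks. This gives the factorization.

For the trace bounds, compress all matrices to the sum of the ranges of the $A_\phi$. If that space is zero, take all matrices to be zero. Otherwise, choose $\bar A$ of maximum determinant in the convex hull of the $A_\phi$. Replace $A_\phi$ by $\bar A^{-1/2}A_\phi\bar A^{-1/2}$ and $B_s$ by $\bar A^{1/2}B_s\bar A^{1/2}$, so that $\bar A$ becomes the identity.

The derivative of $\ln\det$ at $\bar A$ in the direction $A_\phi-\bar A$ is nonpositive, so $\operatorname{Tr}A_\phi\le R'$. Also, $\operatorname{Tr}B_s=\operatorname{Tr}(\bar AB_s)$ is an average of numbers that are at most $\kappa$. Finally, pad the matrices with zeros to order $R'$. □

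### Proof of Lemma 5.2

*One row.* Let $\Gamma$ map $\Omega^L$ to positive semidefinite matrices of order $N$ and trace at most $\kappa'$. Let $\bar\Gamma$ be its mean, and let $\Gamma_g$ be its mean when $g$ is planted. We claim that

$$\mathbb E_g\big\|\Gamma_g^{1/2}-\bar\Gamma^{1/2}\big\|^2\le\kappa'(1+\ln N)/L. \tag{7}$$

By scaling we may take $\kappa'=1$. The relative entropy

$$\mathrm{Ent}(A,A')=\operatorname{Tr}(A\ln A-A\ln A'-A+A')$$

is jointly convex on pairs of positive semidefinite matrices [18]. It is also at least $\|A^{1/2}-A'^{1/2}\|^2$. Indeed, expanding both sides in eigenbases of $A$ and $A'$ reduces this to the scalar inequality $a\ln(a/a')\ge2a-2\sqrt{aa'}$.

Let $\Gamma^{(j)}$ be the conditional mean of $\Gamma$ given the first $j$ entries. The following sum telescopes:

$$\sum_{j=1}^L\mathbb E\,\mathrm{Ent}\big(\Gamma^{(j)},\Gamma^{(j-1)}\big)=\mathbb E\operatorname{Tr}(\Gamma\ln\Gamma)-\operatorname{Tr}(\bar\Gamma\ln\bar\Gamma)\le1+\ln N.$$

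The inequality holds because all traces are at most one.

In the $j$th term, fix entry $j$ to be $g$ and apply joint convexity to the average over the first $j-1$ entries. The term is then at least $\mathbb E_g\mathrm{Ent}(\mathbb E[\Gamma\mid\text{entry }j=g],\bar\Gamma)$. A second use of convexity, for the average over $j$, shows that the sum is at least $L\,\mathbb E_g\mathrm{Ent}(\Gamma_g,\bar\Gamma)$. This proves (7).

Now form the block row

$$\Phi=\Big[\ \bar\Gamma^{1/2},\ \Big(\big(\Gamma_g^{1/2}-\bar\Gamma^{1/2}\big)\big/\big(\eta\sqrt{|\Omega|}\big)\Big)_{g\in\Omega}\ \Big],$$

and put $\Gamma'=\Phi^{\mathsf T}\Phi$. This matrix is positive semidefinite of order $N(|\Omega|+1)$. If $N\le R'(|\Omega|+1)^q$, then (7) and the choice of $L$ give $\operatorname{Tr}\Gamma'\le\kappa'(1+1/q)$.

Let $\mathbf e_0$ and $\mathbf e_g$, $g\in\Omega$, be the unit vectors of $\mathbb R^{|\Omega|+1}$. Then

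$$(\mathbf a\otimes\mathrm{Id})^{\mathsf T}\,\Gamma'\,(\mathbf a\otimes\mathrm{Id})=\begin{cases}\bar\Gamma&\text{if }\mathbf a=\mathbf e_0,\\ \Gamma_g&\text{if }\mathbf a=\mathbf e_0+\eta\sqrt{|\Omega|}\,\mathbf e_g.\end{cases} \tag{8}$$

*All rows.* Apply this construction to $B$ as a function of the first row, separately for every value of the other rows. The result is a matrix function of the remaining rows. Apply the construction to it in the second row, and continue. After $q$ steps we obtain a single matrix $\Gamma^*\succeq0$ of trace at most $(1+1/q)^q\kappa\le3\kappa$.

Identity (8) is linear in $\Gamma'$, so it survives averaging over the later rows. Hence

$$\bar B_S(g)=\Psi^{\mathsf T}\Psi,\qquad\Psi=(\Gamma^*)^{1/2}(\mathbf a_q\otimes\dots\otimes\mathbf a_1\otimes\mathrm{Id}),$$

where $\mathbf a_v=\mathbf e_0+\eta\sqrt{|\Omega|}\,\mathbf e_{g_v}$ for $v\in S$ and $\mathbf a_v=\mathbf e_0$ otherwise.

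Let $\mathbf e_{S,g}$ be the tensor product with factor $\mathbf e_{g_v}$ for $v\in S$ and $\mathbf e_0$ elsewhere. Define

$$\psi_S(g)=\big(\eta\sqrt{|\Omega|}\big)^{|S|}(\Gamma^*)^{1/2}(\mathbf e_{S,g}\otimes\mathrm{Id}).$$

Expanding the tensor product gives the stated formula for $\Psi$. The vectors $\mathbf e_{S,g}$ are orthonormal, so $\mathbb E_g\|\psi_S(g)\|^2\le\eta^{2|S|}\operatorname{Tr}\Gamma^*$. □

### Proof of Lemma 5.3

*Fractional counts.* Write $(a)_j=a(a-1)\cdots(a-j+1)$. Suppose that the matching $F$ has $j_\tau$ hyperedges of configuration $\tau$ and covers $\mu_p$ vertices of $V_p$. For any real vector $k$, put

$$E_k[X_F]=\prod_\tau(k_\tau)_{j_\tau}\Big/\prod_p(|V_p|)_{\mu_p}, \tag{9}$$

and extend $E_k$ linearly.

Call $k$ *attainable* if it is the vector of counts of some matching. The permutations of $V$ that preserve each $V_p$ act transitively on the matchings with given counts. Counting ordered tuples of disjoint hyperedges shows that, for attainable $k$, $E_k$ is the mean over the matchings with counts $k$.

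Every nonnegative integer vector with $\sum_\tau k_\tau\le2D$ is attainable. A polynomial of degree at most $2D$ that vanishes at all these points is zero. So an identity between such polynomials that holds for attainable $k$ holds for every real $k$.

Let $W\subseteq V$ with $|W|\le D$, and let $H$ be a matching all of whose hyperedges meet $W$. Put

$$X_{H,W}=X_H\prod_{v\in W\setminus V(H)}U_v. \tag{10}$$

This function has degree at most $|W|$. It indicates that $H$ is exactly the set of hyperedges of $G$ that meet $W$.

Let $\mu_p=|V(H)\cap V_p|$ and $o_p=|(W\setminus V(H))\cap V_p|$. For attainable $k$, and therefore for all $k$,

$$E_k[X_{H,W}]=E_k[X_H]\prod_p\frac{\big(|V_p|-\sum_\tau a_{p\tau}k_\tau\big)_{o_p}}{(|V_p|-\mu_p)_{o_p}}. \tag{11}$$

If $k$ satisfies (6), this vanishes unless $H$ covers $W$.

Next let $g$ have degree at most $\ell$ and be invariant under the class-preserving permutations that fix $W$ pointwise. For attainable $k$, the matchings with counts $k$ and $X_{H,W}=1$, if there are any, form one orbit of the permutations that fix $W\cup V(H)$ pointwise. Thus $g$ is constant on them and equals its conditional mean. By (9) applied to the vertex set $V\setminus(W\cup V(H))$, this mean is a polynomial $g_H(k)$ of degree at most $\ell$. Therefore

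$$E_k[g^2]=\sum_HE_k[X_{H,W}]\,g_H(k)^2. \tag{12}$$

Both sides have degree at most $D+2\ell\le2D$ in $k$, so (12) holds for all real $k$.

*The functional.* Put $k(\theta)=k^0+(\theta/\omega)(k^1-k^0)$. For $1\le i\le\ell+1$, let $\theta_i=hi^2$ and $\lambda_i=64D^2/(h^2i^2)$. Define

$$\tilde{\mathbb E}=E_{k(0)}+\sum_{i=1}^{\ell+1}\lambda_iE_{k(\theta_i)}.$$

We have $\sum_i\lambda_i\le1$ and $2D\le\theta_i\le\omega/(2D)$. In particular $1\le\tilde{\mathbb E}[1]\le2$, and every vector used is a nonnegative solution of (6).

For (b), let $|F|\le2$. Then $U_vX_F$ is zero or equals $X_{F,W}$, where $W$ consists of the uncovered vertex $v$ and one vertex from each hyperedge of $F$. Now apply (11).

For (c), note that $E_k$ assigns the value $k_\tau$ to the number of hyperedges of configuration $\tau$, and that $\sum_i\lambda_i\theta_i=64D^2(\ell+1)/h$.

For (d), Möbius inversion bounds every coefficient of $g$ by $2^j\max_{|G|\le j}|g(G)|$. A nonnegative solution of (6) has $\sum_\tau(k_\tau+2\ell)\le q+4t\ell\le2q$. The number of matchings with counts $(j_\tau)$ is $\prod_p(|V_p|)_{\mu_p}/\prod_\tau j_\tau!$. Hence

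$$\sum_{|F|\le j}|E_k[X_F]|\le\sum_{i\le j}\frac{(2q)^i}{i!}\le3(2q)^j.$$

The weights in $\tilde{\mathbb E}$ sum to at most two, which gives (d).

*Positivity.* We first show that every univariate polynomial $\rho$ of degree at most $\ell$ satisfies

$$\rho(0)^2\le8\sum_{i=1}^{\ell+1}i^2\rho(\theta_i)^2. \tag{13}$$

Put $N=\ell+1$. The Lagrange coefficient of $\rho(\theta_i)$ in $\rho(0)$ has absolute value

$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(N!)^2}{(N-i)!\,(N+i)!}\le2.$$

The Cauchy–Schwarz inequality and $\sum_i i^{-2}<2$ now give (13).

Suppose that the matrix $(\tilde{\mathbb E}[X_FX_{F'}])_{|F|,|F'|\le\ell}$ has a negative eigenvalue. The orthogonal projection onto its eigenspace commutes with the class-preserving permutations. Some unit vector, indexed by a matching $F$, has a nonzero projection. That projection is the coefficient vector of a function $g$ with $\tilde{\mathbb E}[g^2]<0$. Moreover, $g$ is invariant under the permutations that fix $W=V(F)$ pointwise, and $|W|\le D$.

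By (9), (11) and (12), $\tilde{\mathbb E}[g^2]$ is a nonnegative combination of expressions

$$\Pi(0)\rho(0)^2+\sum_i\lambda_i\Pi(\theta_i)\rho(\theta_i)^2,\qquad\Pi(\theta)=\prod_\tau(k_\tau(\theta))_{j_\tau}, \tag{14}$$

where $\deg\rho\le\ell$ and $\sum_\tau j_\tau\le D$. We show that each of them is nonnegative.

Let $\theta$ be one of the $\theta_i$. Every linear factor of $\Pi$ has the form $k_\tau(\theta)-a$ with an integer $0\le a<D$. Since $k^1_\tau\ge\omega$ and $\theta\ge2D$,

$$k_\tau(\theta)-a\ \ge\ \Big(1-\frac\theta\omega\Big)k^0_\tau+\theta-a\ \ge\ \Big(1-\frac1{2D}\Big)(k^0_\tau+D)\ \ge\ \Big(1-\frac1{2D}\Big)|k^0_\tau-a|. \tag{15}$$

Thus $\Pi(\theta_i)>0$, and (14) is nonnegative if $\Pi(0)\ge0$.

If $\Pi(0)<0$, then some $\tau$ has $j_\tau\ge2$ and $k^0_\tau<D$. Its two factors with $a=0$ and $a=1$ are at least $\theta/2$ at $\theta$, and at most $D$ in absolute value at $0$. Using (15) for all the other factors, we obtain

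$$\Pi(\theta)\ge\Big(1-\frac1{2D}\Big)^D\Big(\frac{\theta}{2D}\Big)^2|\Pi(0)|\ge\frac{\theta^2}{8D^2}|\Pi(0)|.$$

Since $\lambda_i\theta_i^2/(8D^2)=8i^2$, inequality (13) shows that (14) is nonnegative in this case too. This contradicts $\tilde{\mathbb E}[g^2]<0$ and completes the proof of (a). □

### Proof of Theorem 3.2

Write $\zeta=\zeta(c)$ and $r=b+1$. Define in turn

$$R'=R+R_{\rm LF}+1,\qquad\Lambda^2=384\,bn^3R',\qquad\ell=\lceil\log_2(96\Lambda^2/\varepsilon)\rceil,\qquad D=r\ell,$$
$$h=\lceil2^{14}t^2r^3D^2(\ell+1)/\varepsilon\rceil,\qquad\omega=2Dh(\ell+1)^2,\qquad m=2tr\omega.$$

Step 1 will produce an integer $q\le\min\{n,2trm\}$. In terms of $q$, put

$$\eta=\frac1{512q^2},\qquad\Delta=32bq^3,\qquad L=\big\lceil q\eta^{-2}\big(1+\ln R'+q(2tr+1)\ln n\big)\big\rceil,$$
$$\sigma=\frac{\varepsilon}{96\Delta(4q)^3},\qquad P=\big\lceil(2trqL)^2/\sigma\big\rceil.$$

Both $m$ and $P$ are bounded by fixed polynomials in $t$, $b$, $\log_2(nR)$ and $1/\varepsilon$. Choose $C$ so that $M\ge\max\{m,P\}$.

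**Step 1: fixing most of an optimal solution.** Let $k^*$ be an optimal solution of (2) with at most $t$ positive entries. Put

$$k^{\rm fix}_\tau=\max\{0,\lfloor k^*_\tau\rfloor-m\},\qquad k^0=k^*-k^{\rm fix},\qquad\zeta^{\rm fix}=\sum_\tau c_\tau k^{\rm fix}_\tau.$$

Let $V_p$ be a set of $\sum_\tau a_{p\tau}k^0_\tau$ new vertices. This number is an integer, and it is at least $m$. Indeed, either it equals $|N_p|$, or some configuration with a slot of class $p$ has $k^0_\tau\ge m$. Since $k^0_\tau\le m+1$ for all $\tau$, the disjoint union $V$ of the $V_p$ has $q\le\min\{\nu,2trm\}$ vertices.

Let $\mathcal L$ consist of the support of $k^*$ and one pure configuration for each class. Give every member of $\mathcal L$ the weight $\omega$. This uses at most $2tr\omega=m$ vertices of each class. Raise the weights of the pure configurations until (6) holds, and call the result $k^1$.

Lemma 5.3 now gives a functional $\tilde{\mathbb E}$. We have $|\sum_\tau c_\tau(k^1_\tau-k^0_\tau)|\le8bq\le32t^2r^3\omega$. By part (c) and the choice of $h$,

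$$\tilde{\mathbb E}\Big[\zeta^{\rm fix}+\sum_{e\in G}c_{\tau(e)}\Big]\le\zeta\,\tilde{\mathbb E}[1]+\frac\varepsilon8. \tag{16}$$

Forget the original marking of the network. For each $\tau$, realize $k^{\rm fix}_\tau$ copies of $\tau$ as clusters, all disjoint, and mark their nodes as their slots prescribe. There are at most $\nu$ of these *fixed clusters*. Outside them, choose a *pool* of $P$ nodes of each kind. Roominess provides enough nodes for both choices.

**Step 2: objectives.** A *placement* $\phi$ maps every vertex of $V_p$ to a node in the pool of the kind of class $p$. It need not be injective.

Suppose that $\phi$ is injective on $T\subseteq V$. Let $c^{\phi,T}$ be the objective given by the coefficient rule of $c$ when the marked nodes are those marked in Step 1 together with the nodes $\phi(v)$, $v\in T$, each in the class of $v$. Put

$$\hat c^{\phi,T}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}c^{\phi,T'}.$$

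If $\phi$ is not injective on $T$, put $\hat c^{\phi,T}=0$. In both cases $\hat c^{\phi,T}$ depends only on the restriction of $\phi$ to $T$.

The coefficient of a variable in $\hat c^{\phi,T}$ cancels unless every $\phi(v)$, $v\in T$, is an index of that variable. Hence $\hat c^{\phi,T}=0$ for $|T|>3$, and all remaining coefficients are at most $8$ in absolute value. Define

$$c^\phi=\sum_{|T|\le3}\hat c^{\phi,T}.$$

If $\phi$ is injective, then $c^\phi=c^{\phi,V}$ is a relabelling of $c$.

By (1), at every point $w$ of LF, and in particular at every solution,

$$\sum_{1\le|T|\le3}|\langle\hat c^{\phi,T},w\rangle|\le q^3\cdot8\cdot4b=\Delta. \tag{17}$$

The term with $T=\emptyset$ does not depend on $\phi$. Comparing any placement with an injective one and using Proposition 3.1, we get $\mathrm{LF}(c^\phi)\ge\zeta-2\Delta$. Put

$$\gamma_\phi=\begin{cases}\max\{\mathcal F(c^\phi),\zeta\}&\text{if $\phi$ is injective},\\ \zeta-2\Delta&\text{otherwise}.\end{cases}$$

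Then every $\gamma_\phi$ is at most $\mathcal F(c^\phi)$ or at most $\mathrm{LF}(c^\phi)$.

Let $\mathcal S$ be the set of solutions that contain the fixed clusters. For $s\in\mathcal S$ we have $\langle\hat c^{\phi,\emptyset},w^s\rangle=\zeta^{\rm fix}$. Also $|\zeta-\zeta^{\rm fix}|\le4bq\le\Delta$. Therefore

$$\langle c^\phi,w^s\rangle-\gamma_\phi\le4\Delta\le128bn^3.$$

Lemma 5.1, with $\kappa=128bn^3$, gives matrices $A_\phi$ and $B_s$.

**Step 3: solutions.** Let $\Omega$ be the set of all ways to fill every slot of every configuration in $\mathcal L$ with a pool node of the right kind. Repetitions are allowed, so $\Omega$ is a product of at most $2tr$ pools. In particular $|\Omega|+1\le n^{2tr+1}$.

Consider arrays $Y$ with one row for each vertex of $V$ and $L$ entries per row. Call $Y$ *proper* if no node occurs in it twice. A proper array describes at most $2tqL\le M$ disjoint clusters. By roominess, some solution $s(Y)\in\mathcal S$ contains them all. For an improper array, let $s(Y)$ be an arbitrary member of $\mathcal S$.

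By the choice of $P$, a uniform array is improper with probability at most $\sigma$. Likewise, a uniform placement fails to be injective with probability at most $\sigma$.

Order $V$, and let $v(e)$ be the first vertex of the hyperedge $e$. Draw a uniform placement $\phi$ and independent uniform elements $\xi_v\in\Omega$, $v\in V$. Obtain $g_e\in\Omega$ from $\xi_{v(e)}$ by writing $\phi(v)$ into the slot of $\tau(e)$ occupied by $v$, for each vertex $v$ of $e$. For a matching $G$, the rows $v(e)$, $e\in G$, are distinct, and the elements $g_e$, $e\in G$, are independent and uniform.

Given $G$, draw a uniform array and plant $g_e$ in row $v(e)$ for every $e\in G$. Call the result $Y$, and define

$$f(G)=\mathbb E\big[\langle c^\phi,w^{s(Y)}\rangle-\gamma_\phi\big].$$

The same experiment can be run in the opposite order. First draw a uniform array $Y$ and a uniform position in each row. Then read $\phi(v)$ from $Y$ for the covered vertices, and draw $\phi(v)$ independently for the others. In particular, the distribution of $Y$ does not depend on $G$. Neither does $\bar\gamma=\mathbb E\gamma_\phi$.

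**Step 4: an upper bound on $\tilde{\mathbb E}[f]$.** Fix $T$ with $|T|\le3$. In the second description of the experiment, the joint distribution of $Y$ and $\phi|_T$ depends on $G$ only through the hyperedges that meet $T$. So $\mathbb E\langle\hat c^{\phi,T},w^{s(Y)}\rangle$, as a function of $G$, is a linear combination of the functions $X_{H,T}$ of (10). It follows that $f$ has degree at most three.

The terms in which $H$ does not cover $T$ contain a factor $U_v$, so $\tilde{\mathbb E}$ vanishes on them by Lemma 5.3(b). The remaining terms add up to the function

$$f_1(G)=\mathbb E\sum_{T\subseteq V(G)}\langle\hat c^{\phi,T},w^{s(Y)}\rangle,$$

which also has degree at most three.

Suppose that $Y$ is proper. Then $\phi$ is injective on $V(G)$, and the sum over $T$ equals $\langle c^{\phi,V(G)},w^{s(Y)}\rangle$. Under this marking, the only clusters of $s(Y)$ with marked nodes are the fixed clusters and one cluster of configuration $\tau(e)$ for each $e\in G$. The sum is therefore $\zeta^{\rm fix}+\sum_{e\in G}c_{\tau(e)}$.

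If $Y$ is improper, (17) shows that the sum differs from this value by at most $\Delta+4bq\le2\Delta$. Hence

$$f_1(G)-\zeta^{\rm fix}-\sum_{e\in G}c_{\tau(e)}$$

has degree at most three and absolute value at most $2\Delta\sigma$. By Lemma 5.3(d), its image under $\tilde{\mathbb E}$ is at most $12(4q)^3\Delta\sigma=\varepsilon/8$. Together with (16), this gives

$$\tilde{\mathbb E}[f]\le(\zeta-\bar\gamma)\,\tilde{\mathbb E}[1]+\varepsilon/4. \tag{18}$$

**Step 5: a lower bound on $\tilde{\mathbb E}[f]$.** Apply Lemma 5.2 to the map $Y\mapsto B_{s(Y)}$. For a matching $F$, define the random matrix

$$\chi_F=\psi_{\{v(e):\,e\in F\}}\big((g_e)_{e\in F}\big)\,A_\phi^{1/2}.$$

It is a function of $(\phi,\xi)$. We regard it as a vector in the Euclidean space of such functions, with norm $\|\chi\|_2=(\mathbb E\|\chi\|^2)^{1/2}$. Lemmas 5.1 and 5.2 give

$$f(G)=\Big\|\sum_{F\subseteq G}\chi_F\Big\|_2^2,\qquad\|\chi_F\|_2^2\le3\kappa R'\eta^{2|F|}=\Lambda^2\eta^{2|F|}.$$

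Let $f_0(G)$ be the same squared norm with the sum restricted to $|F|\le\ell$. Written in coordinates, $f_0$ is a sum of squares of functions of degree at most $\ell$. So $\tilde{\mathbb E}[f_0]\ge0$ by Lemma 5.3(a).

For $|G|\le2\ell$, the full sum and the restricted sum both have norm at most $4^\ell\Lambda$, and their difference has norm at most $4^\ell\Lambda\eta^\ell$. Thus $|f(G)-f_0(G)|\le2\cdot16^\ell\Lambda^2\eta^\ell$. The function $f-f_0$ has degree at most $2\ell$, so Lemma 5.3(d) yields

$$\tilde{\mathbb E}[f]\ge-12\Lambda^2(256q^2\eta)^\ell=-12\Lambda^22^{-\ell}\ge-\varepsilon/8. \tag{19}$$

**Step 6: conclusion.** From (18), (19) and $\tilde{\mathbb E}[1]\ge1$ we get $\bar\gamma-\zeta\le3\varepsilon/8$.

Let $\Xi$ be the mean of $\max\{0,\mathcal F(c^\phi)-\zeta\}$ over the injective placements. By the definition of $\gamma_\phi$,

$$\bar\gamma-\zeta\ge(1-\sigma)\,\Xi-2\Delta\sigma\ge\Xi/2-\varepsilon/8.$$

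Hence $\Xi\le\varepsilon$.

This holds for every formulation of size at most $R$, and so for every relabelled copy of $\mathcal F$. Average over all these copies. For any fixed injective $\phi$, a uniform relabelling of $c^\phi$ is a uniform relabelling of $c$, which proves (3). The last assertion follows from Proposition 3.1. □

### Proof of Corollary 4.1

If $\mathcal F(c^\pi)\ge\gamma$ for all $\pi$, then (3) gives $\zeta(c)\ge\gamma-\varepsilon$. Now apply Proposition 3.1. □

### Proof of Corollary 4.2

The left-hand side of (4) is thick with the class $S$, and that of (5) is thick with the classes $S$ and $I'$.

Let $\tau_1$ be an unmarked facility with one route through $Q$ customers of $S$. It has value $1$ in both objectives. Let $\tau_0$ be a facility of $I'$ that serves $b$ customers of $S$. It has value $0$ in (5).

For (4), give $\tau_1$ the weight $|S|/Q$. For (5), give $\tau_0$ the weight $|I'|$ and $\tau_1$ the weight $(|S|-b|I'|)/Q$. In each case $\zeta$ is at most the unrounded right-hand side, and Theorem 3.2 applies. □

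### Proof of Corollary 4.3

(a) Let $c_{ij}$ denote the distances. We first show that in both relaxations the travel cost is at least $\frac2Q\sum_{i,j}c_{ij}u_{ij}$.

In LF, a route from $i$ makes at most $Q$ visits, and its length is at least $2c_{ij}$ for every customer $j$ that it visits. Summing over the routes gives the claim.

In (VF3), constraints (10) and (11) of [7] give

$$x^i(\delta(S))+2y(\{i\}:S)\ge\frac2Q\sum_{j\in S}u_{ij}\qquad(S\subseteq J).$$

Apply this to $S=\{j:c_{ij}>\lambda\}$ and integrate over $\lambda\ge0$. By the triangle inequality, an edge used by facility $i$ lies in $\delta(S)$ for an interval of $\lambda$ no longer than the edge itself. Summing over $i$ gives the claim.

In both relaxations, $u$ satisfies $\sum_iu_{ij}=1$ and $\sum_ju_{ij}\le b$. This transportation polytope is integral, so it has an integer point $u'$ with $\sum c_{ij}u'_{ij}\le\sum c_{ij}u_{ij}$. Serve every customer by its own route according to $u'$. This costs $2\sum c_{ij}u'_{ij}$, which is at most $Q$ times the bound.

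(b) Take $M$ from Theorem 3.2 with $t=2$ and precision $\varepsilon/Q$. Let $|I'|=M$ and $|S|=bM+1$. Since $Q\le b$, a sufficiently large absolute constant $C'$ gives $K\ge|I'|+|S|+M$, so the network is roomy enough.

Place $I'\cup S$ at one site and all other nodes at a second site, at distance $1/2$ from the first. The resulting objective is $M$-thick, with coefficients in $[0,1]$. In every solution some customer of $S$ is served from the second site, so the optimal cost is at least $1$. The same is true after any relabelling.

The configurations $\tau_0$ and $\tau_1$ of the previous proof cost $0$ and $1$. With weights $M$ and $1/Q$ they give $\zeta\le1/Q$. By Theorem 3.2, some relabelling has bound at most $(1+\varepsilon)/Q$. □
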